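\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\Hel}{D_{\mathrm{H}}}
\newcommand{\TV}{D_{\mathrm{TV}}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{Offline Oracle-Efficient Learning for Contextual MDPs\\ via a Ratio Test: A Short Proof}
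\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{qian} reduced stochastic contextual Markov decision processes to offline density estimation. Their theorem gives regret $\wt O(\sqrt{H^7S^4A^3T\log|\cM|})$ with $O(H\log\log T)$ oracle calls, or $O(H\log T)$ calls when $T$ is unknown. We give a short, self-contained proof by changing the rule that decides which estimates to trust. A state-action pair is kept if the newly fitted model says that it is visited at least a quarter as often as planned. This rule has nothing to tune, and its analysis needs neither an induction over layers nor a case distinction among contexts. The regret improves to $\wt O(\sqrt{H^6S^2A^2T\log|\cM|})$, and each round takes polynomial time.
\end{abstract}

\section{Introduction}

In a contextual Markov decision process (CMDP), each of $T$ rounds begins with a random context, which determines an unknown MDP with $S$ states, $A$ actions and $H$ layers \citep{hallak}. A context may never recur, so the learner must generalize by means of a model class $\cM$. One would like to access $\cM$ only through an offline estimator, such as maximum likelihood, and to do so rarely.

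For contextual bandits, \citet{falcon} obtained optimal regret with $O(\log\log T)$ calls to an offline oracle. \citet{qian} obtained $\sqrt T$ regret for CMDPs with $O(H\log\log T)$ calls. Their algorithm, LOLIPOP, explores one layer at a time. The obstacle is that the route to a layer is planned with estimated transitions, so errors can be multiplied from each layer to the next.

LOLIPOP meets this obstacle by deleting every transition whose planned probability falls below a tuned threshold. The core of its analysis (their Lemma~4.4) alternates two inductions over the layers, one comparing transition probabilities and one comparing occupancy measures, with a loss of $(1+1/H)^2$ per layer. The argument applies only at contexts where the estimation error is small, and the other contexts are treated separately. The later algorithm of \citet{hu} also deletes transitions by a threshold, while the optimistic algorithms of \citet{levya,levyb} call the oracle in every round. This leads us to ask: \emph{can the reduction be proved without thresholds and without an induction over layers?}

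\begin{table}[t]
\centering\small
\caption{Algorithms that assume only realizability. Logarithms other than $\log|\cM|$ are omitted from the regret, and $T$ is known.}
\begin{tabular}{lccc}
\toprule
Algorithm & Regret$/\sqrt{T\log|\cM|}$ & Oracle calls & Contexts\\
\midrule
E2D \citep{dec} & $\sqrt{H^3SA}$ & $O(T)$, online & yes\\
OVI-CMDP \citep{levyb} & $\mathrm{poly}(H)\sqrt{SA}$ & $O(T)$, offline & yes\\
DOERL \citep{hu} & $\mathrm{poly}(H,S,A)$ & $O(H\log\log T)$, offline & no\\
LOLIPOP \citep{qian} & $\sqrt{H^7S^4A^3}$ & $O(H\log\log T)$, offline & yes\\
Algorithm~\ref{alg} & $\sqrt{H^6S^2A^2}$ & $O(H\log\log T)$, offline & yes\\
\bottomrule
\end{tabular}
\end{table}

We show that it can, using a variant of LOLIPOP. The proof has three ingredients.
(1) After exploring a layer, we ask the newly fitted model how often the exploration policy visits each pair. We trust the pair if the answer is at least a quarter of the planned value. Estimates at trusted pairs are then accurate by definition. Untrusted pairs are rare, because two distributions that are close in Hellinger distance can differ by a factor of four only on a set of small mass. This is the new step (Lemma~\ref{lem:key}).
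(2) The resulting inequality holds at every context, whatever the estimation error. One application of Cauchy--Schwarz therefore reduces the rest to the usual argument for contextual bandits.
(3) We price exploration by action gaps. Every planning problem then involves a single transition model and reduces to a linear program.

No lemma of \citet{qian} is used. The regret proof, including the guarantee for maximum likelihood, is contained in Appendices~\ref{app:tools}--\ref{app:regret}. It also yields their upper bound for reward-free learning.

\section{Preliminaries}

\subsection{Problem Setup}

Write $x=(s,a)$ for a state-action pair. An MDP starts at a fixed state $s^1$. For each layer $h\in[H]$ and pair $x$, it specifies the law $K^h(x)$ of the reward $r^h\in[0,1]$ and the next state $s^{h+1}$, where $s^{H+1}$ is a fixed dummy state. A \emph{model} $M$ assigns an MDP to each context $c$. Let $\Pi$ be the set of randomized non-stationary Markov policies. For $\pi\in\Pi$, let $M(\pi,c)$ be the law of the trajectory $(x^1,r^1,\dots,x^H,r^H)$, and let $V_M(\pi,c)$ be the expected total reward.

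In round $t$, the learner sees an independent context $c_t\sim\cD$, chooses $\pi_t\in\Pi$, and observes a trajectory from $M_\star(\pi_t,c_t)$. Both $\cD$ and $M_\star$ are unknown. With $V_\star=V_{M_\star}$, define
\[
\reg(\pi,c)=\max_{\pi'}V_\star(\pi',c)-V_\star(\pi,c),\qquad
\Reg(T)=\sum_{t=1}^T\E_t[\reg(\pi_t,c_t)],
\]
where $\E_t$ conditions on the rounds before $t$.

\begin{assumption}[Realizability]
The true model $M_\star$ belongs to a known class $\cM$. Rewards are normalized so that $\sum_h r^h\le1$ almost surely, for all models, policies and contexts.
\end{assumption}

\subsection{Offline Density Estimation Oracles}

Let $\TV$ be total variation distance and let $\Hel(P,Q)=\|\sqrt{dP}-\sqrt{dQ}\|_2$ be Hellinger distance. This is $\sqrt2$ times the distance used by \citet{qian}. A \emph{policy kernel} $p$ maps each context $c$ to a distribution $p(c)$ on $\Pi$.

\begin{definition}[Offline oracle]\label{def:oracle}
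The oracle receives $n$ independent samples, each consisting of $c\sim\cD$, $\pi\sim p(c)$ and a trajectory from $M_\star(\pi,c)$, for some policy kernel $p$. It returns a normalized model $\wh M$ such that, with probability at least $1-\delta$,
\[
\E_{c\sim\cD,\,\pi\sim p(c)}\,\Hel^2\big(\wh M(\pi,c),M_\star(\pi,c)\big)\le\cE_{\cM,\delta}(n).
\]
\end{definition}

For a finite class, maximum likelihood estimation (MLE) gives $\cE_{\cM,\delta}(n)=2\log(|\cM|/\delta)/n$; see Appendix~\ref{app:tools}.

\paragraph{Additional notation.} For a function $f(\pi,c)$ and a policy kernel $p$, we write
\[
f[p]=\E_{c\sim\cD,\,\pi\sim p(c)}f(\pi,c).
\]
When a context is fixed we omit it, and $M(p)$ denotes the joint law of $\pi\sim p$ and its trajectory. The symbol $\lesssim$ hides absolute constants. We take $T\ge16$ and $\delta\in(0,1/2)$, and break ties by a fixed measurable rule.

\section{Related Works}

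\paragraph{Contextual bandits and contextual MDPs.}
From \citet{qian} we keep the division into epochs and segments, and the idea of planning in a truncated model assembled layer by layer. Inverse gap weighting is due to \citet{abe} and \citet{squarecb}, and its use on a policy cover is due to \citet{dec}. Our induction over epochs follows \citet{monster} and \citet{falcon}. Our schedule for known $T$ modifies that of \citet{cesa}. For MDPs without contexts, \citet{hu} replace the policy cover of LOLIPOP by a log-barrier. \citet{levya,levyb}, building on \citet{xu}, compute the visits of past policies in a fitted model and turn them into bonuses; our test uses the same kind of quantity. \citet{levyb} also work with Hellinger distances between stopped trajectories. Their dependence on $S$ and $A$ is better than ours, at the price of $O(T)$ oracle calls.

\paragraph{Layerwise and reward-free exploration.}
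Stopping at poorly known states goes back to \citet{kearns} and is used in batched learning, for instance by \citet{qiao}. The closest precedent we know for our test is the recursively clipped occupancy of \citet{huang}. They clip each policy's occupancy at a multiple of an estimated data distribution, and control the $\ell_1$ error through two coupled inductive error terms. We test only the exploration policy, and we measure errors in Hellinger distance, so that the discarded mass is quadratic in the error.

\section{Main Results and Algorithm}\label{sec:main}

We state the guarantees first and then specify the exploration policies. The two lemmas of this section are proved in Appendix~\ref{app:main}, and the theorems in Appendix~\ref{app:regret}.

\subsection{Main Results}

\paragraph{Overview of Algorithm~\ref{alg}.}
Epoch $m$ has $H+1$ segments of $n_m$ rounds each. Segment $h$ plays a policy kernel $p_m^h$ and ends with one oracle call, which returns a whole model $\wh M_m^h$. For $h\le H$, the kernel $p_m^h$ explores layer $h$. The last segment plays the average of these kernels, and its output $\wh M_m$ is the only model passed to the next epoch.

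\begin{algorithm}[ht]
\caption{Layerwise exploration with a ratio test}\label{alg}
\begin{algorithmic}[1]
\Require segment lengths $n_m$, confidence levels $\delta_m$, an offline oracle.
\State Set $\alpha_0=1$. For $m\ge1$, set $\cE_m=\cE_{\cM,\delta_m}(n_m)$ and $\alpha_m=864\sqrt{H^5S^2A^2\cE_m}$.
\For{epoch $m=1,2,\dots$}
\For{segment $h=1,\dots,H+1$}
\For{each of the next $n_m$ rounds $t$}
\State Observe $c_t$, compute $p_m^h(c_t)$ by Definition~\ref{def:main}, and play $\pi_t\sim p_m^h(c_t)$.
\EndFor
\State Call the oracle on these $n_m$ samples to obtain $\wh M_m^h$.
\EndFor
\State Set $\wh M_m=\wh M_m^{H+1}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:known}
Suppose $T$ is known. Put $n=\lceil T/(H+1)\rceil$ and $b_k=2^{-(3/2)^k}$, and let $N\ge1$ be the least integer with $2nb_{N-1}\le1$. Run Algorithm~\ref{alg} with MLE, $n_m=\lceil2nb_{N-m}\rceil$ and $\delta_m=\delta/((H+1)N)$ for $m\le N$. It makes $O(H\log\log T)$ oracle calls, and with probability at least $1-\delta$,
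\[
\Reg(T)\lesssim\sqrt{H^6S^2A^2\,T\log(H|\cM|\log\log T/\delta)}.
\]
\end{theorem}

\begin{theorem}\label{thm:unknown}
Suppose $T$ is unknown. Run Algorithm~\ref{alg} with MLE, $n_m=2^{m-1}$ and $\delta_m=\delta/(2(H+1)m^2)$. It makes $O(H\log T)$ oracle calls, and with probability at least $1-\delta$,
\[
\Reg(T)\lesssim\sqrt{H^6S^2A^2\,T\log(H|\cM|\log T/\delta)}.
\]
\end{theorem}

Since $\log(Hz)\le H\log z$ for $z\ge2$, these bounds imply those in Theorems~4.1 and~4.2 of \citet{qian}, with the same oracle and the same order of calls. They are attained by Algorithm~\ref{alg} rather than by LOLIPOP as printed. For known $T$, some modification is needed in any case (Remark~\ref{rem:schedule}).

\paragraph{Computational efficiency.}
Apart from the oracle calls, a round requires dynamic programming and at most $HSA$ linear programs with $O(HSA)$ variables and constraints (Appendix~\ref{app:compute}).

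\subsection{Construction and Guarantees of Each Component}

Fix an epoch $m$ and a context $c$, and omit both from the notation. Let $V^h$ and $Q^h$ be the optimal value functions of the previous model $\wh M_{m-1}$. Let $\wh\pi$ be greedy with respect to $Q^h$ at every state, and define the \emph{gaps}
\[
g^h(s,a)=\min\{1,\;V^h(s)-Q^h(s,a)\}\in[0,1].
\]
In the first epoch, take $g\equiv0$ and any $\wh\pi$.

Given sets of pairs $\cT^1,\dots,\cT^H$, to \emph{stop} an MDP means to end its trajectory immediately after the first pair $x^h\notin\cT^h$. The \emph{trusted model} $\wt M$ takes its layer $h$ from $\wh M^h$, for each $h\in[H]$, and is stopped at the sets defined below. Let $\wt d^h(x;\pi)$ be the probability under $\wt M(\pi)$ that layer $h$ is reached and $x^h=x$, and define $\wt d^h(x;p)$ by averaging over $\pi\sim p$. The \emph{cost} and the \emph{weight} of a policy are
\[
C(\pi)=\sum_{h=1}^H\sum_x\wt d^h(x;\pi)\,g^h(x),\qquad
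w(\pi)=SA\Big(1+\frac{C(\pi)}{\alpha_{m-1}}\Big).
\]
Let $\Pi^h$ be the set of policies that agree with $\wh\pi$ after layer $h$.

\begin{definition}\label{def:main}
For $h=1,\dots,H$ in turn, define $p^h$ and $\cT^h$ as follows.
\begin{enumerate}
\item \emph{Policy cover.} For each pair $x$, let $\pi_x$ maximize $\wt d^h(x;\pi)/w(\pi)$ over $\Pi^h$. The distribution $p^h$ puts mass $1/w(\pi_x)\le1/(SA)$ on each $\pi_x$ and the remaining mass on $\wh\pi$. Masses on equal policies are added.
\item \emph{Ratio test.} Once $\wh M^h$ has been fitted, let $\nu^h(x)$ be the probability that $x^h=x$ under $\wh M^h(p^h)$. Set
\begin{equation}\label{eq:test}
\cT^h=\big\{x:\ \wt d^h(x;p^h)\le4\,\nu^h(x)\big\}.
\end{equation}
\end{enumerate}
Finally, let $p^{H+1}=\frac1H\sum_{h=1}^Hp^h$.
\end{definition}

There is no circularity. A policy in $\Pi^h$ incurs no gap after layer $h$, so the first step uses only $\wh M^j$ and $\cT^j$ for $j<h$. Note that $\nu^h$ is computed in the whole model $\wh M^h$, without stopping.

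The first lemma is the usual property of inverse gap weighting: $p^h$ is cheap, and it covers every policy up to that policy's weight.

\begin{lemma}\label{lem:cover}
For all $h\le H+1$, we have $\E_{\pi\sim p^h}C(\pi)\le\alpha_{m-1}$, and hence $\E_{\pi\sim p^h}w(\pi)\le2SA$. For all $h\le H$, $\pi\in\Pi$ and $x$,
\[
\wt d^h(x;\pi)\le w(\pi)\,\wt d^h(x;p^h).
\]
\end{lemma}

The second lemma is the main step. It says that an MDP which agrees with the oracle's answers on $p^1,\dots,p^H$ agrees with $\wt M$ on every policy. It is deterministic and has no hypothesis on the size of the error.

\begin{lemma}\label{lem:key}
Let $M$ be any MDP, and put $\varepsilon=\sum_{h=1}^H\Hel\big(\wh M^h(p^h),M(p^h)\big)$. For every $\pi\in\Pi$,
\[
\TV\big(\wt M(\pi),M(\pi)\big)\le18\sqrt{HSA\,w(\pi)}\;\varepsilon .
\]
\end{lemma}

Here both laws live on the set of all trajectories, complete or stopped.

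\section{Regret Analysis}\label{sec:regret}

We outline the remaining steps here and give the details in Appendix~\ref{app:regret}. Restore the epoch and the context to the notation, writing $\wt M_m$ and $C_m(\pi,c)$. We track a single error,
\[
\Delta_m(\pi,c)=H\cdot\TV\big(\wt M_m(\pi,c),M_\star(\pi,c)\big)+H\cdot\TV\big(\wt M_m(\pi,c),\wh M_m(\pi,c)\big).
\]
A function of the trajectory with values in $[0,H]$ has expectations within $\Delta_m$ of each other under $\wt M_m$, $\wh M_m$ and $M_\star$.

For the analysis, let the last epoch run to its end; this does not affect the first $T$ rounds. Let $\mathcal G$ be the event that every oracle call in every epoch $m$ satisfies the bound of Definition~\ref{def:oracle} with right side $\cE_m$. Given the earlier segments, the samples of a segment are i.i.d., so $\bP(\mathcal G)\ge1-(H+1)\sum_m\delta_m$. Applying Lemma~\ref{lem:key} to $M_\star$ and to $\wh M_m$, and then averaging over contexts, gives the following.

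\begin{lemma}\label{lem:epoch}
On $\mathcal G$, for every epoch $m$ and every policy kernel $p$,
\[
\Delta_m[p]\le\frac{\alpha_m}{16}\sqrt{1+\frac{C_m[p]}{\alpha_{m-1}}}.
\]
\end{lemma}

As in the bandit case, an induction over epochs now shows that cost and true regret are comparable.

\begin{lemma}\label{lem:induction}
Suppose $\cE_1\ge\cE_2\ge\cdots>0$. On $\mathcal G$, we have $\reg[p_m^h]\le3\alpha_{m-1}$ for all $m\ge2$ and $h\le H+1$.
\end{lemma}

Each round of the first epoch has regret at most $1$. Summing over rounds therefore gives a guarantee for any offline oracle.

\begin{theorem}\label{thm:general}
Suppose $\cE_1\ge\cE_2\ge\cdots>0$ and $(H+1)\sum_m\delta_m\le\delta$. If the first $N$ epochs contain at least $T$ rounds, then with probability at least $1-\delta$,
\[
\Reg(T)\le(H+1)\Big(n_1+3\sum_{m=2}^Nn_m\alpha_{m-1}\Big).
\]
\end{theorem}

\section{Extension: Reward-free Learning for CMDPs}

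In the reward-free problem, all models in $\cM$ have zero rewards, and reward laws $R$ are supplied only after exploration. Let $V_M(\pi,c;R)$ be the value under the transitions of $M$ and the rewards $R$.

\begin{theorem}
Let $\varepsilon\in(0,1)$. One epoch of Algorithm~\ref{alg} with MLE, using $H+1$ oracle calls and $O(H^6S^2A^2\log(H|\cM|/\delta)/\varepsilon^2)$ rounds, guarantees the following with probability at least $1-\delta$. For all reward laws $R$ supported on $[0,1]$ and all families of policies $\{\pi_c\}$,
\[
\E_{c\sim\cD}\big|V_{\wh M_1}(\pi_c,c;R)-V_{M_\star}(\pi_c,c;R)\big|\le\varepsilon.
\]
\end{theorem}

\begin{proof}
The sum of the mean rewards along a trajectory lies in $[0,H]$, so the left side is at most $\E_c\Delta_1(\pi_c,c)$. Since $C_1\equiv0$, Lemma~\ref{lem:epoch} bounds this by $\alpha_1/16$. Take $\delta_1=\delta/(H+1)$ and the least $n_1$ with $\alpha_1\le16\varepsilon$.
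\end{proof}

\section{Discussion}

\paragraph{Dependence on $S$ and $A$.}
Our regret is a factor $\sqrt{SA}$ above the dependence that \citet{levyb} attain with $O(T)$ calls. The factor enters in Step~2 of the proof of Lemma~\ref{lem:key}, which bounds the untrusted mass. We do not know whether it can be removed with $O(H\log\log T)$ calls.

\paragraph{Beyond tabular models.}
In Lemma~\ref{lem:key}, the number of pairs enters only through Lemma~\ref{lem:cover}. The ratio test may therefore be useful for other model classes that have small policy covers.

\appendix

\section{Technical Tools}\label{app:tools}

Everything in this appendix is standard.

\subsection{Maximum Likelihood Estimation}

For $M\in\cM$, let $\rho=\E_{c,\pi}\Hel^2(M(\pi,c),M_\star(\pi,c))$. On $n$ samples, the square root of the likelihood ratio of $M$ to $M_\star$ has expectation $(1-\rho/2)^n\le e^{-n\rho/2}$. MLE can return $M$ only if this ratio is at least $1$. By Markov's inequality, this has probability at most $\delta/|\cM|$ when $\rho>2\log(|\cM|/\delta)/n$. A union bound gives $\cE_{\cM,\delta}(n)=2\log(|\cM|/\delta)/n$.

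\subsection{Hellinger Distance}

As an $L^2$ distance, $\Hel$ satisfies the triangle inequality, and Cauchy--Schwarz gives $\TV\le\Hel$. The reverse triangle inequality in $L^2$ shows that passing to marginals does not increase $\Hel$, and that for every event $E$,
\begin{equation}\label{eq:event}
\big|\sqrt{P(E)}-\sqrt{Q(E)}\big|\le\Hel(P,Q).
\end{equation}
Let $\mu\otimes K$ be the joint law of $y\sim\mu$ and $z\sim K(y)$. Directly from the definition,
\begin{equation}\label{eq:product}
\Hel^2(\mu\otimes K,\mu\otimes K')=\E_{y\sim\mu}\Hel^2(K(y),K'(y)),\qquad
\Hel(\mu\otimes K,\mu'\otimes K)=\Hel(\mu,\mu').
\end{equation}
In particular, $\Hel^2(M(p),M'(p))=\E_{\pi\sim p}\Hel^2(M(\pi),M'(\pi))$.

\section{Proofs from Section~\ref{sec:main}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
We have $C(\wh\pi)=0$, and each of the $SA$ terms $C(\pi_x)/w(\pi_x)$ is at most $\alpha_{m-1}/(SA)$. This bounds the mean cost of $p^1,\dots,p^H$, and hence of their average $p^{H+1}$.

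Given $\pi$, let $\pi'\in\Pi^h$ follow $\pi$ through layer $h$. Then $\wt d^h(x;\pi')=\wt d^h(x;\pi)$ and $w(\pi')\le w(\pi)$. Therefore
\[
\wt d^h(x;p^h)\ge\frac{\wt d^h(x;\pi_x)}{w(\pi_x)}\ge\frac{\wt d^h(x;\pi')}{w(\pi')}\ge\frac{\wt d^h(x;\pi)}{w(\pi)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $\varepsilon_h$ be the $h$-th term of $\varepsilon$. Let $M^\circ$ be $M$ stopped at the same sets $\cT^1,\dots,\cT^H$ as $\wt M$.

\emph{Step 1: the two stopped models are close.}
Let $\wh K^h$ and $K^h$ be the layer-$h$ kernels of $\wh M^h$ and $M$, and let $\lambda^h$ be the law of $x^h$ under $M(p^h)$. Then
\begin{equation}\label{eq:layer}
\Hel(\nu^h\otimes\wh K^h,\nu^h\otimes K^h)\le\Hel(\nu^h\otimes\wh K^h,\lambda^h\otimes K^h)+\Hel(\lambda^h,\nu^h)\le2\varepsilon_h,
\end{equation}
because both terms in the middle compare marginals of $\wh M^h(p^h)$ and $M(p^h)$. (This estimate is known; compare \citealp[Lemma~A.9]{dec}.)

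Let $M_{(h)}$ be the stopped model that uses $\wh K^j$ for $j\le h$ and $K^j$ for $j>h$. Thus $M_{(0)}=M^\circ$ and $M_{(H)}=\wt M$. The models $M_{(h)}$ and $M_{(h-1)}$ differ only in the kernel applied at pairs $x^h\in\cT^h$. At those pairs, Lemma~\ref{lem:cover} and the test \eqref{eq:test} give $\wt d^h(x;\pi)\le4w(\pi)\nu^h(x)$. By \eqref{eq:product} and \eqref{eq:layer},
\[
\Hel^2\big(M_{(h)}(\pi),M_{(h-1)}(\pi)\big)
=\sum_{x\in\cT^h}\wt d^h(x;\pi)\,\Hel^2\big(\wh K^h(x),K^h(x)\big)
\le4w(\pi)\,(2\varepsilon_h)^2 .
\]
Taking square roots and summing over $h$, we obtain for every $\pi\in\Pi$
\begin{equation}\label{eq:stopped}
\Hel\big(\wt M(\pi),M^\circ(\pi)\big)\le4\sqrt{w(\pi)}\;\varepsilon .
\end{equation}

\emph{Step 2: the test discards little mass.}
Square \eqref{eq:stopped} and average over $\pi\sim p^h$. The mean weight is at most $2SA$, so $\Hel(\wt M(p^h),M^\circ(p^h))\le6\sqrt{SA}\,\varepsilon$.

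Let $U$ be the complement of $\cT^h$, and consider the event that layer $h$ is reached with $x^h\in U$. Under $\wt M(p^h)$ it has probability $u_h=\sum_{x\in U}\wt d^h(x;p^h)$. Under $M^\circ(p^h)$ it has probability at most $\lambda^h(U)$, since stopping only removes visits. The test \eqref{eq:test} gives $\nu^h(U)\le u_h/4$. Using \eqref{eq:event} twice,
\[
\sqrt{u_h}\le\sqrt{\lambda^h(U)}+6\sqrt{SA}\,\varepsilon
\le\sqrt{\nu^h(U)}+\varepsilon_h+6\sqrt{SA}\,\varepsilon
\le\tfrac12\sqrt{u_h}+7\sqrt{SA}\,\varepsilon .
\]
Hence $u_h\le14^2SA\,\varepsilon^2$.

\emph{Step 3: removing the stopping.}
Let $q$ be the probability that a trajectory of $\wt M(\pi)$ is stopped. By Lemma~\ref{lem:cover},
\[
q=\sum_{h=1}^H\sum_{x\notin\cT^h}\wt d^h(x;\pi)\le w(\pi)\sum_{h=1}^Hu_h,
\qquad\text{so}\qquad
q\le\sqrt q\le14\sqrt{HSA\,w(\pi)}\;\varepsilon .
\]
For an event $E$, let $E'$ be the set of complete trajectories in $E$. Then $M^\circ(\pi)(E')\le M(\pi)(E)$, so by \eqref{eq:stopped} and $\TV\le\Hel$,
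\[
\wt M(\pi)(E)-M(\pi)(E)\le q+\wt M(\pi)(E')-M^\circ(\pi)(E')\le q+4\sqrt{w(\pi)}\;\varepsilon .
\]
Taking the supremum over $E$ proves the lemma.
\end{proof}

\section{Proofs from Section~\ref{sec:regret}}\label{app:regret}

\begin{proof}[Proof of Lemma~\ref{lem:epoch}]
For $h\le H+1$, let $e_h(c)$ be the distance $\Hel(\wh M_m^h(p_m^h),M_\star(p_m^h))$ at context $c$. On $\mathcal G$, each $e_h$ has $L^2(\cD)$ norm at most $\sqrt{\cE_m}$.

Fix $c$. For $M=M_\star$, the quantity $\varepsilon$ in Lemma~\ref{lem:key} equals $\sum_{h\le H}e_h$. For $M=\wh M_m$, it is at most
\[
\sum_{h\le H}e_h+\sum_{h\le H}\Hel\big(M_\star(p_m^h),\wh M_m(p_m^h)\big)\le\sum_{h\le H}e_h+He_{H+1},
\]
because the squares of the terms in the second sum have average $e_{H+1}^2$. Adding the two conclusions of Lemma~\ref{lem:key},
\[
\Delta_m(\pi,c)\le18H^{3/2}SA\,\sqrt{1+\frac{C_m(\pi,c)}{\alpha_{m-1}}}\;\Big(2\sum_{h\le H}e_h(c)+He_{H+1}(c)\Big).
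\]
The last factor has $L^2(\cD)$ norm at most $3H\sqrt{\cE_m}$. Apply Cauchy--Schwarz over $(c,\pi)$, and note that $54H^{5/2}SA\sqrt{\cE_m}=\alpha_m/16$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:induction}]
We show by induction on $m$ that
\begin{equation}\label{eq:invariant}
\Delta_m[p]\le\tfrac18\big(\alpha_m+\reg[p]\big)\qquad\text{for every policy kernel }p,
\end{equation}
and obtain the lemma along the way. For $m=1$, this follows from Lemma~\ref{lem:epoch} and $C_1\equiv0$. Let $m\ge2$, fix $p$, and write
\[
\alpha=\alpha_{m-1},\qquad u=\alpha+C_m[p],\qquad v=\alpha+\reg[p].
\]
The induction hypothesis and Lemma~\ref{lem:epoch}, together with $u\ge\alpha\ge\alpha_m$, give
\begin{equation}\label{eq:two}
\Delta_{m-1}[p]\le\frac v8,\qquad
\Delta_m[p]\le\frac{\alpha_m}{\alpha}\cdot\frac u{16}\le\frac u{16}.
\end{equation}

Let $\wh V$ and $\wh\reg$ denote value and regret in the model $\wh M_{m-1}$. By the induction hypothesis, every kernel $p'$ satisfies $|\wh V[p']-V_\star[p']|\le(\alpha+\reg[p'])/8$. Put $V_{\max}=\max_{p'}V_\star[p']$, so that $V_\star[p']=V_{\max}-\reg[p']$. Then $\wh V[p']\le V_{\max}+\alpha/8$ for every $p'$, and $\wh V[p']\ge V_{\max}-\alpha/8$ for an optimal $p'$. The optimal values of the two models thus differ by at most $\alpha/8$, and
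\[
\big|\wh\reg[p]-\reg[p]\big|\le\frac v8+\frac\alpha8\le\frac v4 .
\]

Next, let $G\in[0,H]$ be the sum of the gaps $g^h(x^h)$ of epoch $m$ along a trajectory. Its mean under $\wt M_m(\pi,c)$ is $C_m(\pi,c)$. Its mean under $\wh M_{m-1}(\pi,c)$ is $\wh\reg(\pi,c)$. Indeed, normalization gives $V^h\le1$ at every state reachable in $\wh M_{m-1}$, so in that model $\E\,g^h(x^h)=\E[V^h(s^h)-r^h-V^{h+1}(s^{h+1})]$, and the sum telescopes. Comparing both means with the mean under $M_\star$,
\[
\big|C_m[p]-\wh\reg[p]\big|\le\Delta_m[p]+\Delta_{m-1}[p]\le\frac u{16}+\frac v8 .
\]

The last two displays give $|u-v|\le u/16+3v/8$, and hence $u\le2v$ and $v\le2u$. Substituting $u\le2v$ in \eqref{eq:two} gives $\Delta_m[p]\le\alpha_mv/(8\alpha)\le(\alpha_m+\reg[p])/8$, which is \eqref{eq:invariant}. For $p=p_m^h$, Lemma~\ref{lem:cover} gives $u\le2\alpha$. Thus $v\le4\alpha$, that is, $\reg[p_m^h]\le3\alpha$.
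\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:known} and~\ref{thm:unknown}]
If $T\le H$, then $\Reg(T)\le T\le\sqrt{HT}$. Otherwise $n=\lceil T/(H+1)\rceil\le2T/(H+1)$.

Both schedules have $n_1=1$ and $(H+1)\sum_m\delta_m\le\delta$. In both, $\cE_m=2\log(|\cM|/\delta_m)/n_m$ is nonincreasing: in the first, $\delta_m$ is constant and $n_m$ is nondecreasing; in the second, $n_m$ doubles and $\delta_{m+1}\ge\delta_m^2$. So Theorem~\ref{thm:general} gives
\[
\Reg(T)\lesssim H+\sqrt{H^7S^2A^2\log(H|\cM|N/\delta)}\;\sum_{m=2}^N\frac{n_m}{\sqrt{n_{m-1}}},
\]
with at most $(H+1)N$ oracle calls. It remains to bound $N$ and to show that the sum is $O(\sqrt n)$.

For known $T$, we have $N=O(\log\log T)$ and $n_N=n$, so $N$ epochs suffice. Let $m\ge2$ and $k=N-m$. Minimality of $N$ gives $2nb_k>1$, so $n_m\le4nb_k$, while $n_{m-1}\ge2nb_k^{3/2}$. The sum is therefore at most $\sqrt{8n}\sum_{k\ge0}b_k^{1/4}=O(\sqrt n)$.

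For unknown $T$, take $N=1+\lceil\log_2n\rceil$, so that $n\le n_N\le2n$. The sum is geometric and is again $O(\sqrt n)$.
\end{proof}

\begin{remark}[The original schedule]\label{rem:schedule}
This remark is not used in any proof. For known $T$, \citet{qian} end epoch $m$ at round $H\tau_m$, where $\tau_m=2(T/H)^{1-2^{-m}}$, and state a bound with a factor $\sqrt{\log\log T}$. With that schedule the factor cannot be smaller than $\log\log T$. Take $H=S=1$, two actions with rewards $1$ and $0$, $\cM=\{M_\star\}$, and the tuning $\cE_{\cM,\delta}(n)\asymp\log(|\cM|/\delta)/n$. Fix $\delta$, let $T$ be large, and put $L=\log(\log\log T/\delta)$. In epoch $m\ge2$, LOLIPOP plays the bad action with probability $\gtrsim\sqrt{L/\tau_{m-1}}$. Since $\tau_m/\sqrt{\tau_{m-1}}=\sqrt{2T}$ and $\tau_m\ge2\tau_{m-1}$ whenever $\tau_m\le T$, each of $\Theta(\log\log T)$ epochs costs $\gtrsim\sqrt{TL}$. The schedule in Theorem~\ref{thm:known} makes the costs of the epochs summable, which removes the factor altogether.
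\end{remark}

\section{Computation}\label{app:compute}

On seeing $c_t$, the learner evaluates $\wh M_{m-1}$ and the oracle outputs of the current epoch at $c_t$. Dynamic programming gives $g$ and $\wh\pi$. The learner then builds $p^1,\cT^1,p^2,\dots$ up to the current segment. Each test \eqref{eq:test} needs only forward passes for the at most $SA+1$ policies in the support of $p^h$.

To find $\pi_x$ at layer $h$, let $\wh P^j$ be the layer-$j$ transition kernel of $\wh M^j$. Over nonnegative vectors $q^1,\dots,q^h$ indexed by pairs, maximize
\[
\frac{q^h(x)}{\alpha_{m-1}+\sum_{j\le h}\langle q^j,g^j\rangle}
\]
subject to
\[
\sum_aq^1(s,a)=\mathbf 1\{s=s^1\},\qquad
\sum_aq^{j+1}(s,a)=\sum_{y\in\cT^j}q^j(y)\,\wh P^j(s\mid y)\qquad\text{for all }s\text{ and }j<h.
\]
The vectors $q^j=\wt d^j(\cdot\,;\pi)$ of any policy are feasible. Conversely, a feasible $q$ arises in this way from the policy $\pi^j(a\mid s)\propto q^j(s,a)$, chosen arbitrarily at states of zero mass and continued by $\wh\pi$ after layer $h$. For this policy the objective is a fixed multiple of $\wt d^h(x;\pi)/w(\pi)$.

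The objective is a ratio of affine functions with positive denominator on a bounded polytope. Dividing the variables by the denominator, and adding its reciprocal as a variable, turns the problem into one linear program \citep{charnes}. A round requires at most $HSA$ such programs, each with $O(HSA)$ variables and constraints.

\end{document}
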